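# Dynamic Open-Set Domain Adaptation under Unbounded Drift: The Minimax Rate from One Unlabeled Example per Time Stamp

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Dynamic open-set domain adaptation uses one labeled source task to classify an unlabeled target stream in which the known classes drift and unknown classes keep appearing. However, the existing error bound depends on target labels that are never observed, and it becomes vacuous without them once the total drift is large. In this paper, we determine the minimax error when only one example arrives per time stamp and must be classified at once. The unknown classes may form the majority and change completely at every step. Specifically, suppose that the known classes move by $\gamma$ per step in total variation and satisfy an expansion condition, and that a hypothesis class of VC-type dimension $d$ separates the classes up to error $\eta$. We show that the minimax error is

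$$\Theta\Big(\eta+\sqrt{d\gamma\log\tfrac1{d\gamma}}\Big)$$

for horizons from $1/\gamma$ to $e^{\Theta(1/\gamma)}$, and that this exponential horizon is optimal. The lower bound holds even for a learner that sees the whole stream in advance. The upper bound rests on a general reduction: any method for labeling the recent past yields a comparably accurate method for labeling new examples on arrival.

**KEYWORDS:** Domain Adaptation, Open-Set Targets, Positive-Unlabeled Learning, Minimax Rates

## 1 INTRODUCTION

A deployed classifier meets two kinds of change. The classes it was trained on slowly alter their appearance, and classes it has never seen enter the data. A wildlife camera, for example, records familiar species under changing seasons and also records new species. Wu and He [1] formalized this combination as dynamic open-set domain adaptation. They bounded the newest target error by the errors on earlier tasks, a positive-unlabeled (PU) risk, and a label-informed divergence.

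However, the earlier errors and the divergence both involve unobserved target labels. If only the source labels are used, the divergence can grow linearly with time, so the guarantee lasts about $1/\gamma$ steps when the drift per step is $\gamma$. The algorithm of [1] substitutes pseudo-labels, whose errors the bound does not control. The bound also needs a large sample from the newest task, whereas new classes often arrive a few examples at a time.

Therefore, we study the question behind that work: *how accurately, and for how long, can an open-set classifier maintain itself without a single new label?* Our contributions are as follows.

- **Problem:** We allow unbounded total drift, one example per time stamp, and abrupt changes in both the unknown classes and the class proportions.
- **Theory:** We determine the minimax error, including its logarithmic factor, and show that it can be sustained for $e^{\Theta(1/\gamma)}$ steps (Theorems 4.6 and 4.7). Only $O(d+\log(1/\gamma))$ source labels are needed.
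- **Algorithm:** We propose `ExchangeAdapter`. Its prediction rule turns arbitrary pseudo-labels for the recent past into predictions on arrival, with no dependence on the Littlestone dimension (Theorem 4.4).
- **Limits:** Constant error is unavoidable if expansion is dropped, if drift is measured only by the $\mathcal C$-divergence of [1, 2], or if the horizon exceeds $e^{O(1/\gamma)}$ (Theorem 5.1).

Section 2 reviews related work and Section 3 defines the problem. Section 4 states the error bounds, Section 5 presents the algorithm, and Section 6 concludes. Proofs are in the appendix.

## 2 RELATED WORK

### 2.1 Open-Set Domain Adaptation

Static open-set adaptation has discrepancy bounds [3], identification results under label shift [4], and finite-sample guarantees under restricted shifts of the known classes [5, 6]. Online label shift with a new class is studied in [7], where the distribution of each known class stays fixed. These results do not follow known classes that move arbitrarily far from the source. Our relabeling step uses the classical PU principle of accepting as few unlabeled examples as possible while retaining the positives [8, 9].

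### 2.2 Learning under Drift

When every label is revealed and the entire distribution drifts by $\gamma$ in total variation, the optimal realizable error is $\Theta(\sqrt{d\gamma})$ [10, 11]. Without labels, bounds for closed-set gradual self-training grow exponentially [12] or linearly [13] with the number of domains.

Saberi et al. [14] remove this growth under structural conditions, and theirs is the closest guarantee of this kind. It is closed-set and uses a batch from every domain. The expansion condition, and the idea that it corrects pseudo-labels, come from [15, 16, 17].

### 2.3 Sequential Prediction

Prediction on arbitrary sequences is governed by the Littlestone dimension [18], which can be infinite at VC dimension one. Goldwasser et al. [19] handle arbitrary test examples by abstaining, but need them as a batch. Work on adversarial injections [20, 21, 22, 23] is sequential, but uses label feedback and a fixed clean distribution.

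Our prediction rule descends from Cover's potential method [24] and from random playouts [25, 26]. A playout normally draws fresh samples from a known distribution. Ours must use past target examples selected by imperfect, data-dependent pseudo-labels.

## 3 PRELIMINARIES

### 3.1 Notation

Let $\mathcal X$ be the feature space, $[C]=\{1,\dots,C\}$ the known labels, and $u$ the common label of all unknown classes. A hypothesis is a measurable map $h:\mathcal X\to[C]\cup\{u,\star\}$. The symbol $\star$ marks the margin of $h$, where it is not confident. It is never a true label, so it always counts as an error.

The class $\mathcal H$ is countable, and ties are broken by a fixed enumeration. Let $\Pi(k)$ be the largest number of restrictions of $\mathcal H$ to $k$ points. We say that $\mathcal H$ has *dimension* $d\ge1$ if

$$\Pi(k)\le(ek/d)^d\qquad\text{for all }k\ge d .$$

By Sauer's lemma, the VC dimension has this property for two-valued classes. If each family of level sets of $\mathcal H$ has VC dimension at most $v$, one can take $d=O(vC\log(C+1))$. Logarithms are natural.

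The joint distribution at time stamp $t$ is $\mathbb P_t$. Under it, known class $c$ has proportion $\pi_{t,c}$ and feature distribution $K_{t,c}$. Source examples have time stamp $0$.

For a set $I$ of examples and an event $E$, let $N_I(E)$ count the examples of $I$ in $E$, and let $\bar N_I(E)=\sum_{t\in I}\mathbb P_t(E)$. We write $\mathrm{err}_I(h)=N_I(h(x)\ne y)$.

### 3.2 Problem Definition

**Definition 3.1 (Dynamic Open-Set Adaptation on Arrival).** An *environment* is a sequence $(\mathbb P_t)_{t\ge0}$, fixed in advance, in which $\mathbb P_0$ contains only known classes. The learner receives $n$ labeled examples from $\mathbb P_0$. At each time $t\ge1$, an example $(x_t,y_t)\sim\mathbb P_t$ is drawn, and the learner sees $x_t$ and predicts $\hat y_t$. All examples are independent, and no target label is revealed. The error is

$$R_T=\frac1T\sum_{t=1}^T\Pr[\hat y_t\ne y_t].$$

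We use three assumptions, with parameters $\eta\ge0$, $\gamma>0$ and $\kappa,\lambda\in(0,1]$.

**(A1) Slow drift of the known classes.** For all $s,t$ and $c\in[C]$,

$$\pi_{t,c}\ge\lambda,\qquad \mathrm{TV}(K_{s,c},K_{t,c})\le\eta+\gamma|s-t| .$$

**(A2) Separability.** For each $s$ there is $h_s\in\mathcal H$ such that

$$\mathbb P_t(h_s(x)\ne y)\le\eta+\gamma(s-t)\qquad\text{for all }0\le t\le s .$$

**(A3) Expansion.** For all $h\in\mathcal H$, all $t$ and all $c\in[C]$,

$$K_{t,c}(h=\star)\ge\kappa\min\{K_{t,c}(h=c),\,K_{t,c}(h\ne c)\}-\eta .$$

Only (A2) restricts the features of the unknown classes. The hypothesis $h_s$ need not anticipate future classes and may forget old ones, so their total number is unbounded.

Assumption (A3) says that a hypothesis cannot split a known class without placing some of it in the margin. For example, let $h$ output the top-scoring label when it leads by more than $\rho$, and $\star$ otherwise, where score differences are 1-Lipschitz. If $K_{t,c}$ is Gaussian with covariance at most $\sigma^2I$, Gaussian isoperimetry gives (A3) with $\kappa=2\Phi(\rho/\sigma)-1$ in every feature dimension. Here $\Phi$ is the standard normal distribution function.

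**Remark.** *Batches are a special case. If each time stamp supplies $b$ examples, listing them in sequence gives an environment with parameters $\gamma/b$ and $\eta+\gamma$.*

### 3.3 Challenges

There are two difficulties.

1. **The source becomes obsolete.** After $1/\gamma$ steps it may share no mass with the target. The learner must then rely on its own labels without compounding their errors.
2. **The past does not represent the present.** A hypothesis that fits every past example may still miss the next unknown example, because the unknown classes have no continuity.

## 4 GENERALIZATION ERROR BOUNDS

In this section, we treat the two challenges in turn and then derive matching bounds. Throughout, $d\gamma\le1/e$ and

$$\varepsilon=\sqrt{d\gamma\log\tfrac1{d\gamma}},\qquad m=\lceil\varepsilon/\gamma\rceil .$$

We have $\gamma\le d\gamma\le\varepsilon\le1$, and hence $d\le m\le2\varepsilon/\gamma$. Moreover,

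$$\log\big(7\Pi(4m)\big)\le\log7+d\log\tfrac{8e}{d\gamma}\le7d\log\tfrac1{d\gamma}\le7\varepsilon m. \tag{1}$$

### 4.1 Labeling the Past as PU-Learning

Let $\mathcal E$ consist of the events $\{h(x)\ne y\}$, $\{y\in[C],\,h(x)\ne y\}$ and $\{h(x)=\star\}$, for $h\in\mathcal H$. Define

$$Z_I=\sup_{E\in\mathcal E}\max\{N_I(E)-2\bar N_I(E),\ \bar N_I(E)-2N_I(E),\ 0\}.$$

The following form of the standard symmetrization bound does not require identical distributions.

**Lemma 4.1.** *For every fixed index set $I$, we have $\mathbb E\,e^{Z_I/3}\le7\Pi(2|I|)$.*

Set $\beta=\lambda/20$, $\theta=\kappa\lambda/800$ and $L=\lfloor\theta/(4\gamma)\rfloor$.

**Definition 4.2 (Relabeling).** Let $J$ be a set of examples with stored labels, and let $I$ be a set of unlabeled examples. Among the hypotheses that disagree with at most $2\beta|J|$ stored labels, $\mathrm{Relabel}(J,I)$ returns one that minimizes

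$$O(h)=N_I(h(x)\in[C])+\frac9\kappa\,N_I(h(x)=\star).$$

If no hypothesis is feasible, it returns the first member of $\mathcal H$.

**Lemma 4.3.** *Assume (A1)–(A3) with $\eta\le\theta/2$, and let all time stamps of $I$ and $J$ lie in $[s-2L,s]$. Suppose that $J$ is nonempty, $Z_J\le\theta|J|$, and at most $\beta|J|$ stored labels are wrong. Then $\hat h=\mathrm{Relabel}(J,I)$ satisfies*

$$\mathrm{err}_I(\hat h)\le\frac{9\,\mathrm{err}_I(h_s)+6Z_I+4\eta|I|}{\kappa}. \tag{2}$$

*If also $Z_I\le\theta|I|$, then $\mathrm{err}_I(\hat h)\le\beta|I|$.*

**Remark.** *The error of the stored labels does not appear in Eq. (2). They only need to locate the known classes roughly, so errors do not accumulate.*

### 4.2 From the Past to the Present

The next theorem concerns the prediction rule $\mathrm{Exchange}$ of Section 5.1. It does not use expansion.

**Theorem 4.4 (Reduction).** *Assume (A1) and (A2), and fix $s\ge2m$. Give the examples at times $s-2m+1,\dots,s$ pseudo-labels that depend in any way on the data up to time $s$. Let $w$ be the number of wrong pseudo-labels. Then the expected fraction of mistakes of $\mathrm{Exchange}$ at times $s+1,\dots,s+m$ is at most*

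$$\frac{40}{\lambda}\Big(\frac{\mathbb E w}{m}+\eta+13\varepsilon\Big).$$

A *retrospective learner* has an easier task than the one in Definition 3.1. At each time $jm\le T$ with $j\ge2$, it labels the last $2m$ examples after seeing all of them. If it makes $w_j$ errors at that time, its error is $\sum_j\mathbb Ew_j/(2T)$.

**Corollary 4.5.** *Take any family of environments satisfying (A1) and (A2), and let $T\ge1/\gamma$. Its minimax errors $R^{\mathrm{retro}}$ in retrospect and $R^{\mathrm{arr}}$ on arrival satisfy*

$$R^{\mathrm{retro}}\le R^{\mathrm{arr}}\le\frac{80}{\lambda}\big(R^{\mathrm{retro}}+\eta+7\varepsilon\big).$$

**Remark.** *Thus (A3) can be replaced by any condition under which the recent past can be labeled accurately.*

### 4.3 Error Bounds

**Theorem 4.6 (Upper Bound).** *There are an absolute constant $c_1$ and a constant $c_0=c_0(\kappa,\lambda)>0$ with the following property. Suppose that $\eta\le c_0$, $d\gamma\le c_0$ and $n\ge d/c_0$. For every class of dimension $d$, every environment satisfying (A1)–(A3), and every $T\ge1/\gamma$, `ExchangeAdapter` satisfies*

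$$R_T\le\frac{c_1}{\kappa\lambda}\Big(\eta+\sqrt{d\gamma\log\tfrac1{d\gamma}}+e^{-c_0n}+Te^{-c_0/\gamma}\Big).$$

The proof gives the same bound on each block of $m$ steps after the first two.

**Theorem 4.7 (Lower Bound).** *There is an absolute constant $c_2>0$ such that, for every $d$, some class of dimension $d$ with $C=1$ has the following property. Let $\kappa,\lambda\le1/2$, $\eta\le c_2$, $d\gamma\le c_2$ and $T\ge1/\gamma$. Every learner has*

$$R_T\ge c_2\Big(\eta+\sqrt{d\gamma\log\tfrac1{d\gamma}}\Big)$$

*in some environment satisfying (A1)–(A3). This holds even if the learner knows $\mathbb P_0$ and sees all target features before predicting.*

Since $\gamma\le\varepsilon$, the two theorems combine as follows.

**Corollary 4.8 (Minimax Rate).** *Fix $\kappa,\lambda\le1/2$, and let $\eta$ and $d\gamma$ be sufficiently small. Suppose that*

$$n\ge\frac{d+\log(1/\gamma)}{c_0},\qquad \frac1\gamma\le T\le\gamma e^{c_0/\gamma}.$$

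*Then the minimax error under (A1)–(A3), in the worst case over classes of dimension $d$, is*

$$\Theta\Big(\eta+\sqrt{d\gamma\log\tfrac1{d\gamma}}\Big),$$

*with constants depending only on $\kappa$ and $\lambda$.*

**Remark.** *The total drift $\gamma T$ may be exponentially large. For $\eta=0$, the rate exceeds the classical supervised rate $\sqrt{d\gamma}$ only by the square root of a logarithm, and this factor is unavoidable.*

## 5 PROPOSED ALGORITHM

### 5.1 `ExchangeAdapter`

We first define $\mathrm{Exchange}$. Its input is the last $2m$ examples with their pseudo-labels, and it classifies the next $m$ examples.

**Splitting.** Group the times $s-2m+1,\dots,s$ into $m$ consecutive pairs. Order each pair by a fresh fair coin as $(a_i,b_i)$. Let $A=\{a_1,\dots,a_m\}$.

**Projection.** Let $g$ be the first hypothesis that minimizes disagreement with the pseudo-labels on $A$. The pseudo-labels are not used again.

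**Potential.** For a multiset $W$ of features, define

$$\Psi(W)=\max_{h\in\mathcal H}\Big\{\#\{x\in W:h(x)=u\}-2N_A\big(g(x)\in[C],\,h(x)=u\big)\Big\}. \tag{3}$$

This measures how much of $W$ one hypothesis can call unknown, with a penalty for rejecting examples of $A$ that $g$ accepts. Adding a point to $W$ raises $\Psi$ by $0$ or $1$.

**Prediction.** Start with a buffer holding each $x_{b_i}$ for which $g(x_{b_i})\in[C]$. For $i=1,\dots,m$:

1. Remove the entry $x_{b_i}$ if it was placed in the buffer. Call the resulting buffer $W_i$, and set $r_i(x)=\Psi(W_i+x)-\Psi(W_i)$.
2. Receive $x_{s+i}$. Predict $u$ if $r_i(x_{s+i})=1$ or $g(x_{s+i})=\star$. Otherwise predict $g(x_{s+i})$.
3. With probability $p=\lambda/4$, independently of everything else, add $x_{s+i}$ to the buffer.

Unknown examples must eventually raise the potential, and an insertion raises it only if the example was rejected. A rule that rejects known examples, however, loses potential when the old known examples are removed. Old known examples leave faster than new ones enter, so such rejections cause a net loss. One potential therefore controls both kinds of error.

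**Algorithm 1** `ExchangeAdapter`

**Input:** labeled source $J_0$, class $\mathcal H$, and parameters $d,\gamma,\kappa,\lambda$.

Predict arbitrarily at the first $2m$ times. After each time $s$:

1. If $s=kL$, let $J_k$ be the examples at times $(k-1)L+1,\dots,kL$. Store the labels that $\mathrm{Relabel}(J_{k-1},J_k)$ assigns to them.
2. If $s\ge2m$ is a multiple of $m$, let $I$ be the last $2m$ examples. Pseudo-label them with $\mathrm{Relabel}(J_{\lfloor s/L\rfloor},I)$, and run $\mathrm{Exchange}$ for the next $m$ times.

The long windows determine the lifetime, and the short windows determine the accuracy.

### 5.2 Discussion

**Role of the assumptions.** The following theorem shows that three natural strengthenings of Theorem 4.6 are false.

**Theorem 5.1.** *Let $C=1$, $\kappa=\lambda=1/2$ and $\gamma\le1/10$. In each case below there is a class of dimension at most $3$ on which every learner suffers the stated error in some admissible environment.*

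*(a) If (A3) is dropped, then $R_T\ge1/8$ for $T\ge1/\gamma$, even with $\eta=0$.*

*(b) Suppose total variation in (A1) is replaced by the $\mathcal C$-divergence $\sup_h|K_{s,1}(h\ne1)-K_{t,1}(h\ne1)|$. Then $R_T\ge1/2$ for every $T$ and every $\eta>0$, even if each label is revealed after the prediction.*

*(c) Under (A1)–(A3) with $\eta=0$, we have $R_T\ge1/4$ for $T\ge6\tau2^\tau$, where $\tau=\lceil1/\gamma\rceil$.*

**Computational complexity.** Each prediction takes two weighted empirical risk minimizations on at most $2m$ points. Each block adds one projection and one constrained minimization, and each long window adds one more constrained minimization.

**Limitations.** These optimization problems need not be tractable. The algorithm takes $\gamma,\kappa,\lambda$ as inputs, and the environment does not react to the realized examples. We do not claim optimal dependence on $\kappa$ or $\lambda$.

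## 6 CONCLUSION

We determined the minimax error of dynamic open-set domain adaptation under slow drift, separability and expansion. One unlabeled example per time stamp suffices to attain it for an exponentially long time, even when the unknown classes change at every step. More generally, under slow drift and separability, classifying on arrival is nearly as easy as labeling the recent past.

## A APPENDIX

### A.1 Proof of Lemma 4.1

*Proof.* Fix $k$ pairs of points and a family of events with at most $\nu$ traces on these points. Order each pair by an independent fair coin as $(z_i,z_i')$. We claim that

$$\mathbb E\exp\Big(\frac13\sup_E\sum_{i=1}^k\big(\mathbf 1_E(z_i)-2\cdot\mathbf 1_E(z_i')\big)\Big)\le\nu. \tag{4}$$

For a fixed trace the summands are independent. Each is identically $0$, identically $-1$, or uniform on $\{1,-2\}$. Since $(e^{1/3}+e^{-2/3})/2<1$, each trace has exponential moment at most $1$. Summing over traces proves Eq. (4).

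Now let $N_I'$ be the counts of an independent copy of the sample. By Jensen's inequality,

$$\mathbb E\,e^{\sup_E(N_I-2\bar N_I)/3}\le\mathbb E\,e^{\sup_E(N_I-2N_I')/3}.$$

Swapping an example with its copy preserves the joint law. The family $\mathcal E$ has at most $3\Pi(2|I|)$ traces on the two samples, so Eq. (4) bounds the right side by $3\Pi(2|I|)$. The same argument applies to $\bar N_I-2N_I$. Adding the two bounds, and $1$ for the term $0$, proves the lemma. □

### A.2 Proof of Lemma 4.3

*Proof.* Note that $\eta+2\gamma L\le\theta$.

**Feasible hypotheses.** By (A2),

$$\mathrm{err}_J(h_s)\le2\theta|J|+Z_J\le3\theta|J|\le\beta|J|.$$

Hence $h_s$ is feasible.

Any feasible $h$ has $\mathrm{err}_J(h)\le3\beta|J|$, so $\bar N_J(h(x)\ne y)\le7\beta|J|$. Some time stamp $t'$ of $J$ therefore has $\mathbb P_{t'}(h(x)\ne y)\le7\beta$. By (A1), for every $c\in[C]$ and every time stamp $t$ of $I$,

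$$K_{t,c}(h\ne c)\le7\beta/\lambda+\theta<1/2 .$$

Thus the minimum in (A3) is $K_{t,c}(h\ne c)$. Multiplying (A3) by $\pi_{t,c}$ and summing over $c$ and $t$ gives

$$\kappa\,\bar N_I(y\in[C],\,h(x)\ne y)\le\bar N_I(h(x)=\star)+\eta|I|. \tag{5}$$

**Comparing objectives.** For a feasible $h$, write

$$E_1=N_I(y\in[C],\,h(x)\ne y),\quad E_2=N_I(y=u,\,h(x)\in[C]),\quad E_3=N_I(h(x)=\star).$$

Applying the definition of $Z_I$ to both sides of Eq. (5) gives

$$\kappa E_1\le4E_3+3Z_I+2\eta|I|.$$

Let $k$ be the number of known examples in $I$. Since $N_I(h(x)\in[C])\ge k-E_1+E_2$,

$$O(h)-k\ge E_2-E_1+\frac9\kappa E_3\ge E_1+E_2+E_3-\frac{6Z_I+4\eta|I|}{\kappa}.$$

Also $E_1+E_2+E_3\ge\mathrm{err}_I(h)$.

For $h_s$, the accepted unknown examples and the margin examples are disjoint sets of errors. Hence $O(h_s)-k\le(9/\kappa)\,\mathrm{err}_I(h_s)$. The inequality $O(\hat h)\le O(h_s)$ now proves Eq. (2).

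If $Z_I\le\theta|I|$, then $\mathrm{err}_I(h_s)\le3\theta|I|$. In that case Eq. (2) is at most $37\theta|I|/\kappa\le\beta|I|$. □

### A.3 Proofs of Theorem 4.4 and Corollary 4.5

*Proof of Theorem 4.4.* Put $h^*=h_{s+m}$, $\Delta=\eta+3\gamma m$ and $\ell=\log(7\Pi(2m))$. All times below lie in $(s-2m,s+m]$, so $h^*$ has error probability at most $\Delta$ at each of them. By (A1), any two such times and any event $E\subseteq\mathcal X\times[C]$ satisfy

$$\mathbb P_t(E)\le\mathbb P_{t'}(E)/\lambda+\Delta. \tag{6}$$

Define three expected counts over the new examples $(x_{s+i},y_{s+i})$, $i=1,\dots,m$:

- $G$ counts known examples with $g(x_{s+i})\ne y_{s+i}$;
- $F$ counts known examples with $r_i(x_{s+i})=1$;
- $M$ counts unknown examples with $r_i(x_{s+i})=0$.

The expected number of mistakes is at most $G+F+M$. Note that the pair of functions $(g,r_i)$ is independent of the example at time $s+i$.

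**Step 1: the error of $g$.** On $A$, the hypothesis $h^*$ disagrees with at most $w+\mathrm{err}_A(h^*)$ pseudo-labels. By minimality, so does $g$. Therefore

$$\mathrm{err}_A(g)\le2w+\mathrm{err}_A(h^*),\qquad N_A(g\ne h^*)\le2w+2\,\mathrm{err}_A(h^*). \tag{7}$$

The split is independent of the data. Thus $\mathbb E\,\mathrm{err}_A(h^*)\le m\Delta$, and $\mathbb EZ_A\le3\ell$ by Lemma 4.1 and Jensen's inequality. Applying Eq. (6) with $t=s+i$ and $t'=a_i$ gives

$$\lambda G\le\mathbb E\big[2\,\mathrm{err}_A(g)+Z_A\big]+m\Delta\le4\mathbb Ew+3m\Delta+3\ell. \tag{8}$$

**Step 2: the potential.** Let $\sigma_i$ indicate the insertion at step $i$. The removal at step $i$ lowers the potential by exactly

$$D_i=r_i(x_{b_i})\,\mathbf 1[g(x_{b_i})\in[C]].$$

The insertion raises it by $\sigma_ir_i(x_{s+i})$. Consequently,

$$\sum_iD_i=\sum_i\sigma_ir_i(x_{s+i})+\Psi_{\rm start}-\Psi_{\rm end}. \tag{9}$$

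Let $U$ be the expected number of unknown examples in the new block. The first sum on the right has expectation $p(F+U-M)$.

To bound $\Psi_{\rm start}$, condition on the $2m$ old features. The events $\{g'(x)\in[C],\,h(x)=u\}$, for $g',h\in\mathcal H$, have at most $\Pi(2m)^2$ traces on them. Applying Eq. (4) to the random split, and then Jensen's inequality, gives $\mathbb E\Psi_{\rm start}\le6\ell$.

The final buffer consists of the inserted examples. Substituting $h^*$ into Eq. (3) and using Eq. (7),

$$\mathbb E\Psi_{\rm end}\ge p(U-m\Delta)-4\mathbb Ew-4m\Delta .$$

The terms in $U$ cancel in Eq. (9), leaving

$$\mathbb E\sum_iD_i\le p(F-M)+(4+p)m\Delta+4\mathbb Ew+6\ell. \tag{10}$$

**Step 3: removals account for false rejections.** Define

$$q_i=\mathbb P_{b_i}\{(x,y):r_i(x)=1,\ g(x)\in[C]\}.$$

Apply Eq. (6) with $t=s+i$ and $t'=b_i$ to the event $\{y\in[C],\,r_i(x)=1,\,g(x)=y\}$. Summing and taking expectations gives

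$$\mathbb E\sum_iq_i\ge\lambda(F-G-m\Delta). \tag{11}$$

We next compare $q_i$ with $D_i$. This needs care, because $g$ may depend on the examples $b_1,\dots,b_m$ through the pseudo-labels.

Condition on the split, the examples in $A$, all examples of the new block, and all insertion coins. The examples $b_1,\dots,b_m$ remain independent with their original laws. For each restriction of $\mathcal H$ to the features in $A$, select the first hypothesis with that restriction. The selected set $\mathcal N$ is fixed by the conditioning, has at most $\Pi(m)$ members, and always contains $g$.

For a fixed $f\in\mathcal N$, run the procedure with $f$ in place of $g$, and denote the resulting quantities by $r_i^f,D_i^f,q_i^f$. Insertions do not depend on predictions. Under the conditioning, $r_i^f$ is therefore a function of $x_{b_{i+1}},\dots,x_{b_m}$ alone.

Reveal the examples in the order $b_m,b_{m-1},\dots,b_1$. Given those already revealed, $D_i^f$ is Bernoulli with mean $q_i^f$. Since $1-(1-e^{-1})q\le e^{-q/2}$, iterated conditioning gives

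$$\mathbb E\exp\sum_i\big(q_i^f/2-D_i^f\big)\le1 .$$

Summing over $f\in\mathcal N$ and applying Jensen's inequality,

$$\mathbb E\max_{f\in\mathcal N}\sum_i\big(q_i^f/2-D_i^f\big)\le\ell.$$

The actual run is the run with $f=g$. Hence

$$\mathbb E\sum_iq_i\le2\,\mathbb E\sum_iD_i+2\ell. \tag{12}$$

**Step 4: combining the bounds.** With $p=\lambda/4$, Eqs. (10)–(12) give

$$\tfrac\lambda2(F+M)\le\lambda G+8\mathbb Ew+10m\Delta+14\ell .$$

Together with Eq. (8), this yields

$$\lambda(F+M+G)\le28\mathbb Ew+29m\Delta+37\ell .$$

Finally, $\Delta\le\eta+6\varepsilon$, and $\ell\le7\varepsilon m$ by Eq. (1). Dividing by $\lambda m$ completes the proof. □

*Proof of Corollary 4.5.* Predictions made on arrival can be reused in retrospect. Each example lies in at most two windows, which proves the first inequality.

For the second, feed the labels of a retrospective learner to $\mathrm{Exchange}$. The first $2m$ times contribute at most $2m/T\le4\varepsilon$ to the error. At most $T/m$ further blocks meet $[1,T]$, and a final partial block has no more mistakes than its completion. Summing Theorem 4.4 over these blocks proves the claim. □

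### A.4 Proof of Theorem 4.6

*Proof.* By Lemma 4.1, a fixed set $J$ of $k\ge d$ examples satisfies

$$\Pr[Z_J>\theta k]\le7(2ek/d)^de^{-\theta k/3}.$$

This is at most $e^{-\theta k/6}$ once $k/d$ exceeds a constant depending on $\theta$.

Choose $c_0\le\theta^2/48$ small enough that the hypotheses imply $\eta\le\theta/2$ and $L\ge\theta/(8\gamma)\ge2m$, and that both $n/d$ and $L/d$ exceed this constant. Let $\mathcal G$ be the event that $Z_{J_k}\le\theta|J_k|$ for all $0\le k\le T/L$. Then

$$\Pr[\mathcal G^c]\le\delta:=e^{-c_0n}+Te^{-c_0/\gamma}.$$

The source labels are correct. On $\mathcal G$, induction using Lemma 4.3 with $s=kL$ shows that every $J_k$ has at most $\beta|J_k|$ wrong stored labels.

Consider step 2 of Algorithm 1 at a time $s\le T$. The time stamps of $J_{\lfloor s/L\rfloor}$ and $I$ lie in $[s-2L,s]$, so Eq. (2) holds on $\mathcal G$. Lemma 4.3 is deterministic, so overlap between these two sets causes no difficulty.

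By (A2), $\mathbb E\,\mathrm{err}_I(h_s)\le2m(\eta+4\varepsilon)$. By Lemma 4.1 and Eq. (1), $\mathbb EZ_I\le21\varepsilon m$. Outside $\mathcal G$ we use $w\le2m$. It follows that

$$\frac{\mathbb Ew}{m}\le\frac{26\eta+198\varepsilon}{\kappa}+2\delta .$$

By Theorem 4.4, the expected fraction of mistakes in the following block is $O\big((\eta+\varepsilon+\delta)/(\kappa\lambda)\big)$, with an absolute constant. Summing over blocks as in Corollary 4.5 proves the theorem. □

### A.5 Proof of Theorem 4.7

*Proof.* Let $\mathcal X=\{o\}\cup\{z_j,z_j':j\in\mathbb N\}$. For $S\subset\mathbb N$ with $|S|\le d$, let $h_S(z_j)=u$ and $h_S(z_j')=\star$ for $j\in S$, and let $h_S=1$ elsewhere. Any $k$ points meet at most $k$ pairs, so

$$\Pi(k)\le\sum_{i\le d}\binom ki\le(ek/d)^d\qquad(k\ge d).$$

If every feature is $o$ and a target label is $u$ with probability $\eta$, then (A1)–(A3) hold and every learner has error at least $\eta$. It remains to prove a lower bound of order $\varepsilon$ using environments with $\eta=0$.

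**Parameters.** Let $Q$ be the least integer with $Q^2\log Q\ge12/(d\gamma)$, and put

$$q=\frac1{4dQ},\qquad\tau=\Big\lfloor\frac{dQ\log Q}{6}\Big\rfloor .$$

For small $d\gamma$ we have $Q\ge12$ and $Q^2\log Q\le24/(d\gamma)$. Also $Q^3\ge1/(d\gamma)$. These inequalities give

$$1/Q\ge\varepsilon/9,\qquad Q\tau\ge1/\gamma,\qquad6\le3\tau\le1/\gamma. \tag{13}$$

**Environment.** Use $dQ$ pairs, arranged in $d$ groups of size $Q$. The source gives mass $q$ to each point of each pair, and mass $1/2$ to $o$.

Divide time into epochs, each consisting of three phases of $\tau$ steps. In every epoch, independently select one uniformly random pair from each group, and call the selected set $S$. At step $i=1,\dots,\tau$ of a phase, define weights as follows.

| Phase | Known weight $\varphi$ | Unknown weight $\alpha$ |
|---|---|---|
| 1 | $1-i/\tau$ | $0$ |
| 2 | $0$ | $1-i/\tau$ |
| 3 | $i/\tau$ | $0$ |

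The distribution $K_{t,1}$ gives mass $q$ to each point of an unselected pair, mass $\varphi q$ to each point of a selected pair, and the remainder to $o$. Set

$$\mathbb P_t=\frac{K_{t,1}\otimes\delta_1+\alpha q\sum_{j\in S}\delta_{(z_j,u)}}{1+\alpha dq}.$$

**The assumptions hold.** The known proportion exceeds $1/2$. The drift of $K_{t,1}$ per step is at most $2dq/\tau=1/(2Q\tau)\le\gamma/2$, which gives (A1). The two points of each pair have equal known mass, so $K_{t,1}(h=\star)=K_{t,1}(h\ne1)/2$ for every $h$. This gives (A3).

For (A2), take $h_s=h_S$ in phase 2 and $h_s=h_\emptyset$ otherwise. If $s-t\ge\tau$, the error is at most $3dq\le\gamma\tau$. If $s-t<\tau$, the error vanishes except in two cases:

- $t$ is step $i$ of phase 1 and $s$ is in phase 2;
- $t$ is step $i$ of phase 2 and $s$ is in phase 3.

In both cases the error is at most $2dq(\tau-i)/\tau\le\gamma(s-t)$.

**The posterior.** Fix an epoch. The probability of $o$ and the normalizing constants do not depend on $S$. Selecting pair $j$ multiplies the probability of observing $z_j$ by $\varphi+\alpha\le1$, and that of observing $z_j'$ by $\varphi\le1$.

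Let $\omega_j\in[0,1]$ be the product of these factors over all observations of pair $j$ in the epoch. Given all features, the selected pair of a group is $j$ with probability proportional to $\omega_j$. A pair that is never observed in the epoch has $\omega_j=1$.

Let $B_t$ be the event that $x_t$ belongs to a pair whose group contains a pair unobserved in that epoch. This event depends only on the features. On $B_t$, the posterior probability of $y_t=u$ is at most $1/2$, so the best prediction is $1$. Every learner therefore has

$$\Pr[\hat y_t\ne y_t]\ge\Pr[y_t=u,\ B_t].$$

**Unobserved pairs exist.** Condition on $S$ and on $(x_t,y_t)=(z_j,u)$. Let $Y$ count the unobserved pairs in the group of $j$. At every other step of the epoch, each of the $Q-1$ other pairs is hit with the same probability, which is at most $2q$. Hence

$$\mathbb EY\ge(Q-1)(1-2q)^{3\tau}\ge(Q-1)e^{-12q\tau}\ge(Q-1)/\sqrt Q\ge1 .$$

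The events that two given pairs are unobserved are negatively correlated, since $1-2a\le(1-a)^2$. Thus $\mathbb EY^2\le\mathbb EY+(\mathbb EY)^2$, and the Cauchy–Schwarz inequality gives $\Pr[Y>0]\ge1/2$.

The expected number of mistakes in an epoch is therefore at least

$$\frac12\sum_t\Pr[y_t=u]\ge\frac{dq}{4}\cdot\frac{\tau-1}{2}\ge\frac{\tau}{64Q}.$$

By Eq. (13), complete epochs cover at least half of $[1,T]$. The average of $R_T$ over the random environment is then at least $1/(384Q)\ge\varepsilon/3456$. Some fixed environment attains this average. □

### A.6 Proof of Theorem 5.1

*Proof.* **(a)** Let $\mathcal X=\{o,z\}$. Take two hypotheses that both label $o$ as $1$, and that label $z$ as $1$ and as $u$, respectively. At time $t$, the feature is $z$ with probability $\min\{\gamma t,1/2\}$.

Labeling by either hypothesis gives an environment satisfying (A1) and (A2). The two environments produce identically distributed observations. Averaged over them, the error is at least $1/4$ at every $t\ge1/(2\gamma)$, which covers at least half of $[1,T]$.

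**(b)** We use the class of tree paths, which also appears in [22]. Fix an integer $Q\ge1/\eta$, and let $\mathcal X$ be the finite words over $[Q]$. For each word $v$, let $h_v$ label the nonempty prefixes of $v$ as $u$, and all other words as $1$. A restriction to $k$ points is determined by the longest point labeled $u$, if any. Hence $\Pi(k)\le k+1$.

Draw independent uniform letters $v_1,v_2,\dots$, and concentrate the source on the empty word. At time $t$, each label has probability $1/2$. The unknown example is $v_1\cdots v_t$. The known example is $v_1\cdots v_{t-1}$ followed by a fresh uniform letter.

Every $h$ has $K_{t,1}(h\ne1)\le1/Q\le\eta$ at every time. This gives the modified (A1), and also (A3). The hypothesis $h_{v_1\cdots v_s}$ gives (A2).

The letter $v_t$ is independent of the earlier letters, examples and labels. Given those, $x_t$ has the same law under both labels. Every prediction is therefore wrong with probability at least $1/2$.

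**(c)** Let $\mathcal X=\mathbb R/\mathbb Z$. For rational $\omega$, let $h_\omega$ equal $1$ on $[\omega,\omega+1/3)$, equal $u$ on the antipodal arc, and equal $\star$ on the two gaps. Then $\Pi(k)\le4k$, so the class has dimension $3$.

At time $t\ge1$, the two labels are equally likely, and each is uniform on its arc under $h_{\omega_t}$. The source is the known class at $\omega_0=0$. In each epoch of $\tau$ steps, $\omega_t$ moves at constant speed by $+1/4$ or $-1/4$, with independent fair signs.

Each class moves by at most $3/(4\tau)\le\gamma$ per step in total variation, so (A1) and (A2) hold. For (A3), an arc of length $1/3$ that meets both $\{h=1\}$ and $\{h=u\}$ contains a whole gap, which carries half of its mass. If the arc misses either set, (A3) is immediate.

The feature law depends only on $\omega_t$ modulo $1/2$. The law of an epoch's features therefore depends only on that epoch's sign, and the signs remain independent given all features.

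At each step, the two possible feature laws are uniform on sets of length $2/3$, whose intersection has length at least $1/3$. With probability at least $2^{-\tau}$, independently across epochs, every feature of an epoch falls in the corresponding intersection. The sign of such an epoch remains uniform given all features. Reversing that sign exchanges the two labels at all times after the epoch.

At each $t>\tau2^\tau$, the error is thus at least

$$\tfrac12\big(1-(1-2^{-\tau})^{2^\tau}\big)\ge\tfrac12(1-1/e).$$

For $T\ge6\tau2^\tau$, the average error is at least $\frac5{12}(1-1/e)>\frac14$.

In all three parts, averaging yields a fixed environment with the stated error. □
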